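\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\btau}{\boldsymbol{\tau}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\KL}{KL}

\title{Large deviations from the quadratic\\ Mar\v{c}enko--Pastur law for Kendall's tau}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bousseyroux, Espana and Smerlak (2025) found that the spectrum of the Kendall matrix of $p$ independent features, each observed $n$ times, converges to a rescaled Mar\v{c}enko--Pastur law when $p\sim q'n^2/2$. We determine the rate of this convergence and the probability of departing from it. In a metric for weak convergence, the error is of exact order $1/n$, and it exceeds $\delta$ with probability $\exp(-\Theta(\delta np))$, uniformly for $C/n\le\delta\le c$. The speed of large deviations is thus $p^{3/2}$, against $p^2$ for Wishart matrices. The limit persists under any dependence between features or observations whose relative entropy is $o(np)$, and this order is optimal. For the mean of the bulk eigenvalues we find the exact rate function, whose slope at the typical value is $-\pi^2/4$.
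\end{abstract}

\section{Introduction}

The Mar\v{c}enko--Pastur (MP) law \cite{MP} describes the spectrum of a large correlation matrix in the absence of any dependence. To use it as a benchmark, one needs to know how close the spectrum typically is to this law, how rarely it is far away, and how much dependence it takes to move it. For Wishart matrices of size $p$, the joint density of the eigenvalues leads to a large deviation principle with speed $p^2$ \cite{HP}.

No such density is available for Kendall's matrix $\btau$, the standard rank-based substitute for the sample correlation matrix. Write $Y_q$ for an MP variable with parameter $q$. When $p/n\to q$, Bandeira, Lodhia and Rigollet \cite{BLR} identified the limiting spectrum of $\btau$ as $1/3+(2/3)Y_q$. For $p=O(n)$ there are now results on the largest eigenvalue \cite{Bao}, linear statistics \cite{LWL}, dependent features \cite{LWW}, other kernels \cite{BE} and heterogeneous observations \cite{SB}. Bousseyroux, Espana and Smerlak \cite{BES} discovered a second limit, $(1/3)Y_{q'}$, in the regime $p\sim q'n^2/2$. Their theorem gives no rate. The general concentration inequality for matrices with independent rows \cite{GL} bounds the probability of a deviation $\delta$ by $e^{-c\delta^2p}$. The recent local laws for rows with dependent coordinates \cite{FMPW,MM} require quadratic forms to concentrate as they do for Gaussian vectors, which fails here (see the comment after Proposition~\ref{prop:quad}).

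In Theorem~\ref{thm:main} we show that the true deviation probability in the quadratic regime is $\exp(-\Theta(\delta np))$, from the typical scale $\delta\asymp1/n$ up to $\delta$ of order one. The same theorem replaces the independence assumptions of \cite{BES} by a single entropy condition. Speeds below $p^2$ are known for matrices whose entries have heavier than Gaussian tails \cite{BC}; here all entries are bounded, and the cause is the dependence between pairwise comparisons. Theorem~\ref{thm:ldp} then gives the exact constant in the exponent for the mean of the bulk.

\section{Main results}

\paragraph{The model.}
Let $\mathbf X=(x_{ki})$ be a random $p\times n$ matrix with no ties within a row. In the \emph{null model}, its entries are independent, and those of each row share a continuous distribution.

\begin{definition}[Kendall matrix]
Put $M=n(n-1)/2$ and associate with row $k$ the unit vector
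\[
\theta_k=M^{-1/2}\big(\sign(x_{ki}-x_{kj})\big)_{i<j}\in\R^M .
\]
If $\boldsymbol\Theta$ is the $p\times M$ matrix with rows $\theta_k$, the Kendall matrix is $\btau=\boldsymbol\Theta\boldsymbol\Theta^\top$.
\end{definition}

We write $\lambda_1,\dots,\lambda_p$ for the eigenvalues of $\btau$, $\mu_{\btau}$ for their empirical distribution, and $F^{\btau}$ for its distribution function. The matrix depends only on the $p$ rankings of the rows. Let $D(\mathbf X)$ be the relative entropy of their joint law with respect to that of $p$ independent uniform permutations. It vanishes in the null model.

\paragraph{Deviations of the spectral distribution.}
The quadratic regime is
\begin{equation}\label{eq:regime}
q'_n:=p/M\longrightarrow q'\in(0,\infty).
\end{equation}

\begin{theorem}[Theorem 2 of \cite{BES}]\label{thm:BES}
In the null model and under \eqref{eq:regime}, $\mu_{\btau}$ almost surely converges weakly to the law of $(1/3)Y_{q'}$.
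\end{theorem}

Let $\rho_n$ be the law of $(1/3)Y_{q'_n}$. We metrize weak convergence by
\[
d(\mu,\nu)=\sup\Big\{\Big|\int f\,d\mu-\int f\,d\nu\Big| :\ f\in C^8(\R),\ \max_{0\le j\le8}\|f^{(j)}\|_\infty\le1\Big\}.
\]

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}. There are $c,C>0$, depending only on $q'$, such that the following hold for large $n$.
\begin{enumerate}
\item[(a)] In the null model, for all $\delta\in[C/n,c]$,
\[
e^{-C\delta np}\le\Pp\big(d(\mu_{\btau},\rho_n)>\delta\big)\le e^{-c\delta np}.
\]
Moreover, $\Pp(d(\mu_{\btau},\rho_n)<c/n)\le e^{-cn}$.
\item[(b)] For an arbitrary law of $\mathbf X$,
\[
\E\,d(\mu_{\btau},\rho_n)\le C\Big(\frac1n+\frac{D(\mathbf X)}{np}\Big).
\]
\item[(c)] In the null model, $-\log\Pp(\|F^{\btau}-F^{\rho_n}\|_\infty>\delta)$ is of exact order $np$ for each fixed $\delta\in(0,c]$.
\end{enumerate}
\end{theorem}

By (a) and the Borel--Cantelli lemma, almost surely $c/n\le d(\mu_{\btau},\rho_n)\le C/n$ for large $n$. This contains Theorem~\ref{thm:BES}. By (b), the same limit holds in probability as soon as $D(\mathbf X)=o(np)$. For instance, the $np$ entries may be standard Gaussian variables, jointly Gaussian with any correlation matrix $\Sigma$ such that $\log\det\Sigma=o(np)$, since then $D(\mathbf X)\le-\frac12\log\det\Sigma$. Conditioning the null model on the event in (a) shows that the second term in (b) has the right order.

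\paragraph{The exact rate for the mean of the bulk.}
As noted in \cite{BES}, $\mu_{\btau}$ has mean $1$ while its limit has mean $1/3$. The difference is carried by about $n$ eigenvalues of order $p/n$. The mean of the bulk is therefore measured by
\[
T_L=\frac1p\sum_{i=1}^p\min(\lambda_i,L),
\]
with $L$ between the two scales.

A \emph{profile} is a finite list $\nu=(\nu_1,\dots,\nu_\ell)$ of probability densities on $[0,1]$ with finite entropy. Draw $x,x'$ from $\nu_a$ and $y,y'$ from $\nu_{a'}$, all independently. Let $\kappa(\nu_a,\nu_{a'})$ be the probability that exactly one of $y,y'$ lies between $x$ and $x'$; on the circle $\R/\mathbb Z$, this says that the chords $xx'$ and $yy'$ cross. Set
\[
I(\nu)=\frac1\ell\sum_a\int_0^1\nu_a\log\nu_a,\qquad
R(\nu)=\frac1{\ell^2}\sum_{a,a'}\kappa(\nu_a,\nu_{a'}).
\]
When the $\nu_a$ average to the uniform density, $I$ is the entropy that governs large deviations of a single random permutation \cite{KKRW}. Finally, let
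\begin{equation}\label{eq:J}
J(m)=\inf\Big\{\sum_j\alpha_jI(\nu^j):\ \sum_j\alpha_jR(\nu^j)\le m\Big\},
\end{equation}
the infimum being over finite families of profiles $\nu^j$ and probability weights $\alpha_j$.

\begin{theorem}\label{thm:ldp}
Consider the null model with $1+p/n^2\ll L\ll p/n$, which under \eqref{eq:regime} means $1\ll L\ll n$. Then $T_L\le1/3+o(1)$ deterministically, and for every $m\in(0,1/3]$,
\[
\lim_{n\to\infty}\frac1{np}\log\Pp(T_L\le m)=-J(m).
\]
Furthermore, $J(1/3-\delta)\ge\pi^2\delta/4$ for $0\le\delta<1/3$, and $J(1/3-\delta)=\pi^2\delta/4+O(\delta^2)$ as $\delta\downarrow0$.
\end{theorem}

The rate $J$ depends neither on $q'$ nor on the choice of $L$. We do not prove a full large deviation principle for the measure $\mu_{\btau}$, and in (c) we do not determine the dependence on $\delta$.

The exponent $\delta np$ has a simple explanation. Forcing one feature to follow a prescribed coarse ordering costs $e^{-O(n)}$ and displaces about one eigenvalue. Doing so for $\delta p$ features displaces a fraction $\delta$ of the spectrum. The difficulty is to show that a small bias spread over all $np$ entries does no better. If the spectrum responded linearly to such a bias, the exponent would be $\delta^2np$. We control this response through a partial trace of the resolvent, and show that the partial trace is itself small unless entropy is spent on it.

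Sections~\ref{sec:main} and~\ref{sec:ldp} prove the two theorems. Standard tools are collected in Appendix~\ref{app:rem}, and the remaining appendices prove the auxiliary propositions.

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

From now on $\Pp$ is the law under which the $x_{ki}$ are independent and uniform on $[0,1]$, and $\KL(Q)$ is the relative entropy of a law $Q$ with respect to $\Pp$. Any law of the rankings is realized by a $Q$ whose density depends only on the rankings, and then $\KL(Q)=D(\mathbf X)$. The operator, Frobenius and nuclear norms are denoted $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

As in \cite{BLR,BES}, we start from the Hoeffding decomposition. For uniform variables it reads
\begin{equation}\label{eq:hoeff}
\sign(x-y)=2x-2y+h(x-y),
\end{equation}
where $h$ is the odd $1$-periodic function equal to $1-2t$ on $(0,1)$. By periodicity, for every $x$,
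\begin{equation}\label{eq:h}
\int_0^1h(x-y)\,dy=0,\qquad\int_0^1h(x-y)^2\,dy=\frac13 .
\end{equation}
Let $w_k=M^{-1/2}(h(x_{ki}-x_{kj}))_{i<j}$, and let $\mathbf H$ be the Gram matrix of $w_1,\dots,w_p$. The vectors $\theta_k-w_k$ lie in the space $V=\{(t_i-t_j)_{i<j}:t\in\R^n\}$, of dimension $n-1$. The rank inequality \eqref{eq:rank} therefore gives
\begin{equation}\label{eq:tauH}
\|F^{\btau}-F^{\mathbf H}\|_\infty\le n/p .
\end{equation}

\paragraph{Quadratic forms.}
For a complex random variable $Y$, write $Y\in\cS(\sigma,\omega)$ if
\[
\E\cosh(\lambda|Y|)\le e^{\lambda^2\sigma^2}\qquad\text{whenever }\lambda\ge0,\ \lambda\omega\le1 .
\]
This implies $\E|Y|^2\le2\sigma^2$, and passes to any variable of smaller modulus. A variable bounded by $\sigma$ is in $\cS(\sigma,0)$. By convexity, a sum of $r$ variables in $\cS(\sigma,\omega)$ is in $\cS(r\sigma,r\omega)$, whatever their dependence.

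Denote the standard basis of $\R^M$ by $(e_{ij})_{i<j}$, and put $e_{ji}=-e_{ij}$, $e_{jj}=0$. Let $E_j$ be the $M\times n$ matrix with columns $e_{1j},\dots,e_{nj}$. The \emph{partial trace} $\cP B$ of an $M\times M$ matrix $B$ is the $n\times n$ matrix $\sum_jE_j^\top BE_j$ with its diagonal set to zero. Since $\sum_jE_jE_j^\top=2\,\mathrm{Id}$, and each entry of $B$ appears in at most two of the blocks $E_j^\top BE_j$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:Pnorms}
\|\cP B\|\le2n\|B\|,\qquad\|\cP B\|_F\le\sqrt{2n}\,\|B\|_F,\qquad\|\cP B\|_F\le2\|B\|_* .
\end{equation}

\begin{proposition}\label{prop:quad}
For every deterministic complex symmetric matrix $B$,
\[
w_k^\top Bw_k-\frac{\tr B}{3M}\in\cS\Big(\frac{C\|B\|}{n}+\frac{C\|\cP B\|_F}{n^2},\ \frac{C\|B\|}{n}\Big).
\]
\end{proposition}

The proof is in Appendix~\ref{app:quad}. Partial traces play a similar role in the Hanson--Wright inequality for random tensors \cite{BKW}. The decomposition \eqref{eq:four} shows that the term $\|\cP B\|_F$ cannot be dropped, and it can exceed the Gaussian scale $\|B\|_F$ by a factor of order $\sqrt n$.

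\paragraph{The resolvent.}
Let $z$ satisfy $\eta:=\Im z>0$ and $|z|\le K$. Here $K$ is any fixed number, on which constants may depend. Put
\[
S=\sum_kw_kw_k^\top,\qquad G=(S-z)^{-1},\qquad G_k=(S-w_kw_k^\top-z)^{-1},
\]
\[
u_k=w_k^\top G_kw_k,\qquad\bar u_k=\frac{\tr G_k}{3M},\qquad Z=\|\cP G\|_F^2,\qquad Z_k=\|\cP G_k\|_F^2 .
\]
By \eqref{eq:Pnorms} and \eqref{eq:SM}, $|\sqrt Z-\sqrt{Z_k}|\le2/\eta$. Conditionally on the rows other than $k$, Proposition~\ref{prop:quad} gives
\begin{equation}\label{eq:uk}
u_k-\bar u_k\in\cS\Big(\frac{C}{n\eta}+\frac{C\sqrt{Z_k}}{n^2},\ \frac{C}{n\eta}\Big).
\end{equation}
The deterministic bound on $Z$ is of order $n^3$. The next estimate, proved in Appendix~\ref{app:partial}, says that raising $Z$ above order $n^2$ costs a proportional amount of entropy.

\begin{proposition}\label{prop:partial}
For every law $Q$, $\ \E_QZ\le C\big(\eta^{-2}n^2+\eta^{-10}\KL(Q)\big)$.
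\end{proposition}

We deduce a bound on Stieltjes transforms, for which our convention is $\g_\mu(z)=\int(x-z)^{-1}d\mu(x)$.

\begin{proposition}\label{prop:stieltjes}
For every law $Q$, with $D=\KL(Q)$,
\[
p\,\E_Q|\g_{\mu_{\mathbf H}}(z)-\g_{\rho_n}(z)|\le C\eta^{-7}\big(\sqrt{D+1}+D/n\big).
\]
\end{proposition}

\begin{proof}
\emph{Step 1: fluctuations.} Let $U(z)=\tr\log(S-z)$, with the principal logarithm, and let $U_k$ be the same quantity without row $k$. Then $U-U_k=\log(1+u_k)$, because both sides are analytic in the upper half-plane, have the same exponential, and vanish at $i\infty$. Applying \eqref{eq:denom} along the segment from $\bar u_k$ to $u_k$,
\[
|U-U_k-\log(1+\bar u_k)|\le C\eta^{-1}|u_k-\bar u_k| .
\]
Let $F$ be the real or the imaginary part of $U$, and let $Q_\lambda$ have density proportional to $e^{\lambda F}$. For $|\lambda|\le cn\eta^2$, Lemma~\ref{lem:ent}, \eqref{eq:uk} and Proposition~\ref{prop:partial} yield
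\[
\KL(Q_\lambda)\le C\lambda^2\Big(\eta^{-4}+\frac{\E_{Q_\lambda}Z}{\eta^2n^2}\Big)
\le C\lambda^2\Big(\eta^{-4}+\frac{\KL(Q_\lambda)}{\eta^{12}n^2}\Big).
\]
For $|\lambda|\le cn\eta^6$ the last term can be absorbed on the left, so $\KL(Q_\lambda)\le C\lambda^2\eta^{-4}$. Integrating \eqref{eq:herbst} gives $\log\E e^{\lambda(F-\E F)}\le C\lambda^2\eta^{-4}$ in this range. By \eqref{eq:DV}, for $0<\lambda\le cn\eta^6$,
\[
\E_Q|F-\E F|\le(D+\log2)/\lambda+C\lambda\eta^{-4}.
\]
The choice $\lambda=c\eta^6\min(n,\sqrt{D+1})$ makes this at most $C\eta^{-6}(\sqrt{D+1}+D/n)$. Since $\tr G=-U'$, Cauchy's formula on the circle of radius $\eta/2$ about $z$ gives
\begin{equation}\label{eq:fluct}
\E_Q|\tr G-\E\tr G|\le C\eta^{-7}\big(\sqrt{D+1}+D/n\big).
\end{equation}

\emph{Step 2: the mean under $\Pp$.} Let $u_*=\E u_k=\E\bar u_k$. By \eqref{eq:uk} and Proposition~\ref{prop:partial} with $Q=\Pp$, we have $\E|u_k-\bar u_k|^2\le C(n\eta)^{-2}$. The Efron--Stein inequality and \eqref{eq:SM} give the same bound for $\E|\bar u_k-u_*|^2$. Now take expectations in
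\[
M+z\tr G=\sum_k\frac{u_k}{1+u_k},\qquad
\frac{u_k}{1+u_k}=\frac{u_*}{1+u_*}+\frac{u_k-u_*}{(1+u_*)^2}-\frac{(u_k-u_*)^2}{(1+u_*)^2(1+u_k)} .
\]
Using \eqref{eq:denom} and $|\E\tr G-3Mu_*|\le1/\eta$, we obtain
\begin{equation}\label{eq:sce}
1+3zu_*-\frac{q'_nu_*}{1+u_*}=\varepsilon,\qquad|\varepsilon|\le C\eta^{-5}n^{-2}.
\end{equation}
Suppose that $\eta^6n^2$ exceeds a large constant. Then $|\varepsilon|\le1/2$, and \eqref{eq:sce} forces $|u_*|\ge c$. Hence $z'=z-\varepsilon/(3u_*)$ is within $\eta/2$ of $z$. Equation \eqref{eq:sce} says that $u_*$ solves the MP equation \eqref{eq:MP} at $z'$, so $u_*=u_\rho(z')$ and
\[
|u_*-u_\rho(z)|\le C\eta^{-2}|z'-z|\le C\eta^{-7}n^{-2}.
\]
If $\eta^6n^2$ is bounded, the same estimate follows from $|u_*|,|u_\rho|\le1/\eta$. Thus $|\E\tr G-3Mu_\rho|\le C\eta^{-7}$. As $\tr G-3Mu_\rho=p(\g_{\mu_{\mathbf H}}-\g_{\rho_n})$, combining this with \eqref{eq:fluct} finishes the proof.
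\end{proof}

\paragraph{Upper bounds.}
Fix a smooth compactly supported $\chi:\R\to[0,1]$ equal to $1$ on the support of $\rho_n$ for all large $n$. If $f$ is as in the definition of $d$, then
\[
\Big|\int f\,d(\mu_{\btau}-\rho_n)\Big|\le\Big|\int f\chi\,d(\mu_{\btau}-\rho_n)\Big|+\Big|\int\chi\,d(\mu_{\btau}-\rho_n)\Big| .
\]
By \eqref{eq:tauH}, replacing $\mu_{\btau}$ with $\mu_{\mathbf H}$ on the right costs at most $Cn/p$. We then apply \eqref{eq:HS}, whose right side does not depend on $f$, and Proposition~\ref{prop:stieltjes}. This gives
\[
\E_Q\,d(\mu_{\btau},\rho_n)\le\frac Cp\Big(n+\sqrt{D+1}+\frac Dn\Big)\le C_1\Big(\frac1n+\frac D{np}\Big),
\]
which is (b). If $Q$ is $\Pp$ conditioned on $\{d>\delta\}$, then $D=-\log\Pp(d>\delta)$ and the left side is at least $\delta$. For $\delta\ge2C_1/n$ we get $D\ge\delta np/(2C_1)$, the upper bound in (a).

For (c), the density of $\rho_n$ on $(0,\infty)$ is at most $Cx^{-1/2}$. Smoothing indicators at scale $\varepsilon\le1$ gives
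\[
\|F^{\btau}-F^{\rho_n}\|_\infty\le C\big(\sqrt\varepsilon+\varepsilon^{-8}d(\mu_{\btau},\rho_n)\big).
\]
Here the lower bound on $F^{\btau}(x)$ for $0\le x<\varepsilon$ uses $F^{\btau}(0)\ge F^{\rho_n}(0)$, which holds because $\rank\btau\le M$. So the upper bound on the probability in (c) follows from (a).

\paragraph{Lower bounds.}
If $r_1,\dots,r_n$ are the ranks in row $k$, the orthogonal projection of $\theta_k$ on $V$ is $\theta_k^V=\frac{2}{n\sqrt M}(r_i-r_j)_{i<j}$. Hence
\begin{equation}\label{eq:proj}
|\theta_k^V|^2=\frac{2(n+1)}{3n},\qquad|\theta_k-\theta_k^V|^2\le\frac13 .
\end{equation}
Let $a(i)\in\{1,\dots,6\}$ be congruent to $i$ modulo $6$. Consider the event that $x_{ki}$ lies in the $a(i)$-th sixth of $[0,1]$ for all $i\le n$ and $k\le N$. Its probability is $6^{-nN}$. At most $M/6$ pairs $i<j$ have $a(i)=a(j)$, so on this event
\[
|\theta_k-\theta_*|^2\le\frac16\quad(k\le N),\qquad\theta_*:=M^{-1/2}\big(\sign(a(i)-a(j))\big)_{i<j},
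\]
with $\sign0=0$. Subtracting $\theta_*$ from the first $N$ rows of $\boldsymbol\Theta$, and $\theta_k^V$ from the others, is a change of rank at most $n$. For $f(x)=x\chi(x)$, inequality \eqref{eq:weyl} then gives
\[
p\int f\,d\mu_{\btau}\le\frac N6+\frac{p-N}3+Cn=p\int f\,d\rho_n-\frac N6+Cn .
\]
Take $N=\lceil C_2\delta p\rceil$ with $C_2$ large; this is at most $p$ when $\delta\le c$. For $\delta\ge1/n$, both $d(\mu_{\btau},\rho_n)$ and $\|F^{\btau}-F^{\rho_n}\|_\infty$ then exceed $\delta$. This proves the lower bounds on the probabilities in (a) and (c).

Finally, by exchangeability and \eqref{eq:proj}, the mean of $\sum_k\theta_k^V(\theta_k^V)^\top$ is $t\,\mathrm{Id}_V$ with $t\ge2p/(3n)$. The summands are independent, nonnegative and of norm at most $1$. By the matrix Chernoff inequality \cite[Theorem 1.1]{Tropp}, the smallest eigenvalue of the sum on $V$ is at least $t/2$, except with probability $ne^{-t/8}$. This sum is a compression of $\boldsymbol\Theta^\top\boldsymbol\Theta$, so $\btau$ then has at least $n-1$ eigenvalues outside the support of $\chi$. Testing against $\chi$ gives $d(\mu_{\btau},\rho_n)\ge c/n$. \qed

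\section{Proof of Theorem \ref{thm:ldp}}\label{sec:ldp}

The bound $T_L\le1/3+nL/p$ follows from \eqref{eq:proj} and \eqref{eq:weyl}.

For independent $x\sim\nu_a$ and $y\sim\nu_{a'}$, let $\Pi f=f-\E[f|x]-\E[f|y]+\E f$. This is an orthogonal projection in $L^2(\nu_a\otimes\nu_{a'})$, and $f(x,y)-f(x',y)-f(x,y')+f(x',y')$ has second moment $4\|\Pi f\|^2$. For $f(x,y)=\sign(x-y)$, this expression is $\pm2$ when the chords cross and $0$ otherwise. Thus
\begin{equation}\label{eq:kappa}
\kappa(\nu_a,\nu_{a'})=\|\Pi\sign\|^2 .
\end{equation}
The uniform densities on $\ell$ equal subintervals form a profile with $I=\log\ell$ and $R=1/(3\ell)$. So $J$ is finite on $(0,\infty)$. It is convex and nonincreasing by definition, hence continuous there.

\paragraph{Lower bound.}
Fix $0<m'<m$ and a family $(\alpha_j,\nu^j)$ admissible for $J(m')$. Define a law $Q$ with independent entries as follows. A fraction $\alpha_j+o(1)$ of the rows is assigned the profile $\nu^j$. In a row with profile $(\nu_1,\dots,\nu_\ell)$, the entry $x_{ki}$ has density $\nu_{a(i)}$, where $a(i)\equiv i$ modulo $\ell$. Then $\KL(Q)=np(\sum_j\alpha_jI(\nu^j)+o(1))$.

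Apply $\Pi$ to each coordinate of $\theta_k$, and call the resulting vector $y_k$. We have $|y_k|\le4$ and, by \eqref{eq:kappa}, $\E_Q|y_k|^2=R(\nu^j)+o(1)$. The coordinate $(i,i')$ of $\theta_k-y_k$ has the form $t_{i,a(i')}-t_{i',a(i)}$ for some array $t\in\R^{n\times\ell}$. Hence the vectors $\theta_k-y_k$ span a space of dimension $O(n)$, and \eqref{eq:weyl} gives
\[
T_L\le\frac1p\sum_k|y_k|^2+O(nL/p).
\]
By the law of large numbers, $Q(T_L\le m)\to1$. Inequality \eqref{eq:change} now shows that
\[
\liminf_n\frac1{np}\log\Pp(T_L\le m)\ge-\sum_j\alpha_jI(\nu^j).
\]
It remains to optimize over the family and let $m'\uparrow m$.

\paragraph{Upper bound.}
For $\beta\ge0$, let $\Phi(\beta)=\inf_\nu\{I(\nu)+\beta R(\nu)\}$. The following estimate for a single row, proved in Appendix~\ref{app:row}, limits how much of $\theta_1$ can lie in any small set of directions.

\begin{proposition}\label{prop:row}
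Given $\beta\ge0$ and $\varepsilon>0$, there are $\gamma>0$ and $n_0$ with the following property. For $n\ge n_0$ and every deterministic symmetric $A$ with $0\preceq A\preceq\mathrm{Id}$ and $\tr(\mathrm{Id}-A)\le\gamma M$,
\[
\E\exp\big(-\beta n|A\theta_1|^2\big)\le\exp\big(-n(\Phi(\beta)-\varepsilon)\big).
\]
\end{proposition}

Let $A_k=(\mathrm{Id}+L^{-1}\sum_{l\le k}\theta_l\theta_l^\top)^{-1}$. Since $\min(x,L)\ge x/(1+x/L)$, the Sherman--Morrison formula gives
\[
pT_L\ge L\tr(\mathrm{Id}-A_p)=\sum_{k=1}^p\frac{L|A_{k-1}\theta_k|^2}{L+\theta_k^\top A_{k-1}\theta_k}\ge\frac L{L+1}\sum_{k=1}^p|A_{k-1}\theta_k|^2 .
\]
The matrix $A_{k-1}$ depends only on the first $k-1$ rows, and $\tr(\mathrm{Id}-A_{k-1})\le p/L=o(M)$. We may therefore apply Proposition~\ref{prop:row} to rows $p,p-1,\dots,1$ in turn. With Markov's inequality, this yields
\[
\Pp(T_L\le m)\le\exp\big(np\,[\beta m(1+1/L)-\Phi(\beta)+\varepsilon]\big).
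\]
Choose $\beta$ so that $-\beta$ is a subgradient of $J$ at $m$. Every profile satisfies $I(\nu)\ge J(R(\nu))\ge J(m)-\beta(R(\nu)-m)$. Hence $\Phi(\beta)-\beta m\ge J(m)$, which proves the upper bound.

\paragraph{The slope at $1/3$.}
Push all the densities of a profile forward by the distribution function of their average $\bar\nu$. This preserves $R$. It does not increase $I$, because $I(\nu)$ is at least the average relative entropy of the $\nu_a$ with respect to $\bar\nu$. To bound $I$ from below, we may thus assume $\bar\nu=1$.

By \eqref{eq:hoeff}, $\Pi\sign=\Pi h$, and
\[
\|\Pi h\|^2=\E h^2-\E\big(\E[h|x]\big)^2-\E\big(\E[h|y]\big)^2+(\E h)^2 .
\]
The Fourier coefficients of $h$ have modulus $1/(\pi|j|)$ for $j\ne0$. Averaging over $a,a'$ therefore gives
\begin{equation}\label{eq:fourier}
R(\nu)=\frac13-\frac4{\pi^2\ell}\sum_a\sum_{j\ge1}\frac{|\hat\nu_a(j)|^2}{j^2}
+\frac1{\ell^2}\sum_{a,a'}\Big(\iint h(x-y)\nu_a(x)\nu_{a'}(y)\,dx\,dy\Big)^2 .
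\end{equation}
The first Lebedev--Milin inequality states that $\log\int_0^1e^\varphi\le\sum_{j\ge1}j|\hat\varphi(j)|^2$ for real trigonometric polynomials $\varphi$ of mean zero. Take $\hat\varphi(j)=\hat\nu_a(j)/|j|$ for $0<|j|\le j_0$, apply \eqref{eq:DV}, and let $j_0\to\infty$. This gives its known dual form (see \cite{Blower}),
\[
\sum_{j\ge1}|\hat\nu_a(j)|^2/j\le\int\nu_a\log\nu_a .
\]
With \eqref{eq:fourier} we get $I(\nu)\ge\frac{\pi^2}4(\frac13-R(\nu))$, and so $J(1/3-\delta)\ge\pi^2\delta/4$.

Conversely, consider the profile made of the two densities $1\pm2t\cos(2\pi x)$. They are even and $h$ is odd, so the last term of \eqref{eq:fourier} vanishes. Thus $R=1/3-4t^2/\pi^2$, while $I=t^2+O(t^4)$. Taking $t^2=\pi^2\delta/4$ completes the proof. \qed

\appendix

\section{Reminders on random matrices and entropy}\label{app:rem}

\paragraph{The MP law.}
The variable $Y_q$ has mean $1$. Its law has density $\sqrt{(\lambda_+-x)(x-\lambda_-)}/(2\pi qx)$ between $\lambda_\pm=(1\pm\sqrt q)^2$, and an atom of mass $(1-1/q)_+$ at zero. Let $3u_\rho$ be the Stieltjes transform of the probability measure $q'_n\rho_n+(1-q'_n)\delta_0$. For $\Im z>0$, $u_\rho(z)$ is the unique solution with positive imaginary part of
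\begin{equation}\label{eq:MP}
z=-\frac1{3u}+\frac{q'_n}{3(1+u)};
\end{equation}
see \cite{MP,SilBai}. If $f\in C^8$ is supported in a fixed interval $[-K_0,K_0]$ and has $C^8$ norm at most $1$, the Helffer--Sj\"ostrand formula gives, for probability measures $\mu,\nu$,
\begin{equation}\label{eq:HS}
\Big|\int f\,d(\mu-\nu)\Big|\le C\int_{-K_0}^{K_0}\int_0^1\eta^7\,|\g_\mu-\g_\nu|(x+i\eta)\,d\eta\,dx .
\end{equation}

\paragraph{Low-rank perturbations.}
For $p\times M$ matrices $A,B$ with $\rank(A-B)\le r$, the singular values satisfy $s_{i+r}(A)\le s_i(B)$, and likewise with $A$ and $B$ exchanged. Consequently (cf.\ \cite[Theorem A.44]{BS}),
\begin{align}
\|F^{AA^\top}-F^{BB^\top}\|_\infty&\le r/p,\label{eq:rank}\\
\textstyle\sum_i\min(s_i(A)^2,L)&\le\|B\|_F^2+rL.\label{eq:weyl}
\end{align}
In the notation of Section~\ref{sec:main}, the Sherman--Morrison formula and $\Im u_k=\eta|G_kw_k|^2$ give
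\begin{equation}\label{eq:SM}
G-G_k=-\frac{G_kw_kw_k^\top G_k}{1+u_k},\qquad\|G-G_k\|_*\le\frac1\eta .
\end{equation}
If $u$ is the value at $z$ of the Stieltjes transform of a finite positive measure on $[0,\infty)$, then $\Im(zu)\ge0$, and so
\begin{equation}\label{eq:denom}
|1+u|^{-1}\le|z|/\eta .
\end{equation}
This applies to $u_k$, $\bar u_k$, $u_*$ and their convex combinations.

\paragraph{Entropy.}
We refer to \cite{BLM} for the facts in this paragraph and for the Efron--Stein inequality. For bounded real $F$,
\begin{equation}\label{eq:DV}
\E_QF\le\KL(Q)+\log\E e^F,
\end{equation}
with equality when $Q$ has density proportional to $e^F$. Data processing gives, for any event $\mathcal E$,
\begin{equation}\label{eq:change}
Q(\mathcal E)\log\Pp(\mathcal E)\ge-\KL(Q)-\log2 .
\end{equation}
If $\psi(\lambda)=\log\E e^{\lambda F}$ and $Q_\lambda$ has density $e^{\lambda F-\psi(\lambda)}$, then
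\begin{equation}\label{eq:herbst}
\KL(Q_\lambda)=\lambda\psi'(\lambda)-\psi(\lambda)=\lambda^2\big(\psi(\lambda)/\lambda\big)' .
\end{equation}
We use the entropy method in the following form.

\begin{lemma}\label{lem:ent}
Let $F$ be a bounded real function of the rows. Suppose that for each $k$, conditionally on the other rows, $F-c_k\in\cS(\sigma_k,\omega)$, where $c_k,\sigma_k$ depend only on those rows and $\omega$ is constant. Then, for $4|\lambda|\omega\le1$,
\[
\KL(Q_\lambda)\le16\lambda^2\,\E_{Q_\lambda}\sum_k\sigma_k^2 .
\]
\end{lemma}

\begin{proof}
Let $\E_k$ integrate over row $k$, and put $\psi_k(\lambda)=\log\E_ke^{\lambda(F-\E_kF)}$. This function is convex and nonnegative, so $\lambda\psi_k'(\lambda)-\psi_k(\lambda)\le\psi_k(2\lambda)$. Let $F'$ be obtained by resampling row $k$. Integrating over both copies and using convexity twice,
\[
e^{\psi_k(2\lambda)}\le\E_k\cosh(2\lambda(F-F'))\le\E_k\cosh(4\lambda(F-c_k))\le e^{16\lambda^2\sigma_k^2}.
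\]
Subadditivity of entropy over independent rows states that $\KL(Q_\lambda)\le\E_{Q_\lambda}\sum_k(\lambda\psi_k'(\lambda)-\psi_k(\lambda))$, and the lemma follows.
\end{proof}

\section{Proof of Proposition \ref{prop:quad}}\label{app:quad}

By taking real and imaginary parts and scaling, we may assume that $B$ is real and $\|B\|=1$. Drop the row index, and write $h_{ij}=h(x_i-x_j)$ and $B_{ij,kl}=e_{ij}^\top Be_{kl}$. Let $r_{il}=\int_0^1h(x_i-y)h(x_l-y)\,dy$. Sorting pairs of coordinates by their number of common indices gives
\begin{equation}\label{eq:four}
\begin{split}
Mw^\top Bw-\tfrac13\tr B={}&\tfrac12\sum_{i,j}B_{ij,ij}\big(h_{ij}^2-\tfrac13\big)+\sum_{i,l}(\cP B)_{il}\,r_{il}\\
&+\sum_{i,l,j}B_{ij,lj}\big(h_{ij}h_{lj}-r_{il}\big)+\tfrac14\sum_{i,j,k,l}B_{ij,kl}\,h_{ij}h_{kl},
\end{split}
\end{equation}
where each sum runs over distinct indices. It suffices to show that each sum is in $\cS(Cn+C\|\cP B\|_F,Cn)$.

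By \eqref{eq:h}, every summand has mean zero in each of its variables separately. This allows decoupling and symmetrization \cite{dlPG}. For a sum with $s\le4$ indices, assign each element of $\{1,\dots,n\}$ independently and uniformly to one of $s$ classes $I_1,\dots,I_s$. The sum is $s^s$ times the average of its restrictions to $I_1\times\dots\times I_s$. Apply Jensen's inequality, and then symmetrize one class at a time. With independent random signs $\epsilon_i$, we get
\[
\E\cosh\Big(\lambda\sum f_{i_1\dots i_s}\Big)\le\max_{I_1,\dots,I_s}\E\cosh\Big((2s)^s\lambda\sum_{I_1\times\dots\times I_s}\epsilon_{i_1}\cdots\epsilon_{i_s}f_{i_1\dots i_s}\Big).
\]
We now fix the classes and all the $x_i$, and average over the signs only. Write $\epsilon,\epsilon'$ for the sign vectors on $I_1,I_2$. Comparison with Gaussian vectors, as in \cite{RV}, gives $\E\cosh(\lambda\epsilon^\top A\epsilon')\le\prod_i(1-\lambda^2s_i(A)^2)^{-1/2}$, so
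\begin{equation}\label{eq:chaos}
\epsilon^\top A\epsilon'\in\cS\big(\|A\|_F,\sqrt2\,\|A\|\big).
\end{equation}
Also, multiplying a matrix entrywise by $(h(x_i-y)h(x_l-y))_{i,l}$ amounts to multiplying it on both sides by diagonal contractions. This increases neither $\|\cdot\|$ nor $\|\cdot\|_F$. By integration in $y$, the same is true for $(r_{il})$.

\emph{First sum.} The coefficient matrix has entries bounded by $1$, so both norms in \eqref{eq:chaos} are at most $n$.

\emph{Second sum.} The two norms are at most $\|\cP B\|_F$ and $\|\cP B\|\le2n$.

\emph{Third sum.} It becomes $\sum_{j\in I_3}\epsilon_ja_j$, where $a_j=\epsilon^\top A_j\epsilon'$ and $\|A_j\|\le2$. Given $\epsilon'$, the variable $a_j$ is sub-Gaussian with variance proxy $|A_j\epsilon'|^2\le4n$. For $8\lambda^2n^2\le1$, Jensen's inequality gives
\[
\E\cosh\Big(\lambda\sum_j\epsilon_ja_j\Big)\le\E e^{\lambda^2\sum_ja_j^2/2}\le\max_j\E e^{\lambda^2na_j^2/2}\le(1-4\lambda^2n^2)^{-1/2}\le e^{4\lambda^2n^2}.
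\]

\emph{Fourth sum.} Fix also the signs on $I_3$ and $I_4$, and put $y=B\sum_{k\in I_3,\,l\in I_4}\epsilon_k\epsilon_lh_{kl}e_{kl}$, so that $|y|\le n$. The sum is $\epsilon^\top A\epsilon'$ with $A_{ij}=h_{ij}\,e_{ij}^\top y$. Since $\|A\|\le\|A\|_F\le n$, \eqref{eq:chaos} applies again. \qed

\section{Proof of Proposition \ref{prop:partial}}\label{app:partial}

We first bound the mean under $\Pp$. Permuting the observations conjugates $\cP G$ by a permutation matrix, so the off-diagonal entries of $\E\cP G$ are all equal. As $\|\E\cP G\|\le2n/\eta$, they have modulus at most $4/\eta$. The Efron--Stein inequality, with \eqref{eq:Pnorms} and \eqref{eq:SM}, gives $\E\|\cP G-\E\cP G\|_F^2\le4p/\eta^2$. Therefore
\begin{equation}\label{eq:EZ}
\E Z\le Cn^2\eta^{-2}.
\end{equation}

Next, fix the rows other than $k$. Let $A$ be the complex conjugate of $\cP G_k$, and put $\tilde A=\sum_jE_jAE_j^\top$. As $A$ has zero diagonal, $\tr(A\,\cP W)=\tr(\tilde AW)$ for every $W$. We have $\|\tilde A\|\le2\|A\|$ and, by duality from \eqref{eq:Pnorms}, $\|\tilde A\|_F\le\sqrt{2nZ_k}$. Set
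\[
B=G_k\tilde AG_k,\qquad a=w_k^\top Bw_k,\qquad\bar a=\frac{\tr B}{3M}.
\]
Expanding the square and using \eqref{eq:SM},
\[
Z=Z_k-2\Re\frac a{1+u_k}+\|\cP(G-G_k)\|_F^2,
\]
where the last term is at most $4/\eta^2$. With $c_k=Z_k-2\Re(\bar a/(1+\bar u_k))$, inequality \eqref{eq:denom} gives
\begin{equation}\label{eq:incr}
|Z-c_k|\le C\eta^{-1}|a-\bar a|+C\eta^{-2}|\bar a|\,|u_k-\bar u_k|+4\eta^{-2}.
\end{equation}
From $\|A\|\le\min(\sqrt{Z_k},2n/\eta)$, $\|B\|_F\le\eta^{-2}\sqrt{2nZ_k}$ and \eqref{eq:Pnorms}, we obtain
\[
\|B\|\le\frac C{\eta^2}\min\Big(\sqrt{Z_k},\frac n\eta\Big),\qquad
\|\cP B\|_F\le\frac{2n\sqrt{Z_k}}{\eta^2},\qquad
|\bar a|\le\frac C{\eta^2}\min\Big(\sqrt{\frac{Z_k}n},\frac n\eta\Big).
\]
Proposition~\ref{prop:quad}, and \eqref{eq:uk} with the deterministic bound $Z_k\le4n^3/\eta^2$, now give
\[
a-\bar a\in\cS\Big(\frac{C\sqrt{Z_k}}{n\eta^2},\frac C{\eta^3}\Big),\qquad
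u_k-\bar u_k\in\cS\Big(\frac C{\sqrt n\,\eta},\frac C{n\eta}\Big).
\]
Inserting these in \eqref{eq:incr}, we find $Z-c_k\in\cS(\sigma_k,C\eta^{-6})$ with $\sigma_k=C(\eta^{-5}\sqrt{Z_k}/n+\eta^{-2})$.

Put $Y=Z+n^2\eta^{-2}$ and $\psi(\lambda)=\log\E e^{\lambda Y}$. Since $p\le Cn^2$ and $Z_k\le2Z+8\eta^{-2}$, we have $\sum_k\sigma_k^2\le C\eta^{-10}Y$. Lemma~\ref{lem:ent} and \eqref{eq:herbst} give
\[
\big(\psi(\lambda)/\lambda\big)'\le C\eta^{-10}\psi'(\lambda),\qquad0<\lambda\le c\eta^6 .
\]
Integrating, $\psi(\lambda)/\lambda\le\E Y+C\eta^{-10}\psi(\lambda)$. For $\lambda=c\eta^{10}$ with $c$ small, it follows that $\psi(\lambda)\le2\lambda\E Y$. By \eqref{eq:DV}, $\E_QY\le2\E Y+\KL(Q)/\lambda$, and \eqref{eq:EZ} concludes the proof. \qed

\section{Proof of Proposition \ref{prop:row}}\label{app:row}

Write $\theta=\theta_1$ and $x_i=x_{1i}$. Let $Q$ be the law on $[0,1]^n$ with density proportional to $\exp(-\beta n|A\theta|^2)$. By the equality case of \eqref{eq:DV},
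\begin{equation}\label{eq:gibbs}
-\frac1n\log\E e^{-\beta n|A\theta|^2}=\frac1n\KL(Q)+\beta\,\E_Q|A\theta|^2 .
\end{equation}
In the spirit of \cite{DE}, we build a random profile from the successive conditional laws under $Q$.

Fix an integer $b$, cut $[0,1]$ into $b$ equal bins, and let $c_i$ be the bin of $x_i$. Let $\pi_i\in\R^b$ be the law of $c_i$ under $Q$ given $c_1,\dots,c_{i-1}$. Let $\nu_i$ be the density that is constant on each bin and has masses $\pi_i$, and put $\nu=(\nu_1,\dots,\nu_n)$. Data processing and the chain rule give
\begin{equation}\label{eq:chain}
\KL(Q)\ge n\,\E_QI(\nu).
\end{equation}
It remains to compare $\E_Q|A\theta|^2$ with $\E_QR(\nu)$.

\emph{Discretization.} Let $s$ be the $b\times b$ matrix with entries $s_{cc'}=\sign(c-c')$, and put $\hat\theta=M^{-1/2}(s_{c_ic_j})_{i<j}$. Then $|\theta-\hat\theta|^2$ is the fraction of pairs that share a bin, which is a function of the order statistics. These have the same law under $Q$ as under $\Pp$, because the density of $Q$ depends only on the ranks. Hence
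\begin{equation}\label{eq:ties}
\E_Q|\theta-\hat\theta|^2=1/b .
\end{equation}

\emph{A test vector that $A$ barely changes.} Let $\xi_i=\mathbf 1_{c_i}-\pi_i$, where $\mathbf 1_c$ is the $c$-th basis vector of $\R^b$. Under $Q$ these are martingale differences, with $\|\xi_i\|_1\le2$ and $\E_Q|\xi_i|^2\le1$. Define
\[
y=M^{-1/2}\big(\xi_i^\top s\,\xi_j\big)_{i<j},
\]
so that $|y|\le4$. For deterministic $v\in\R^M$, use the orthogonality of martingale differences first in $j$ and then in $i$. Since $|s\xi_j|^2\le4b$,
\[
M\,\E_Q\langle v,y\rangle^2=\sum_j\E_Q\Big(\sum_{i<j}v_{ij}\xi_i^\top s\,\xi_j\Big)^2\le4b\sum_j\E_Q\Big|\sum_{i<j}v_{ij}\xi_i\Big|^2\le4b|v|^2 .
\]
It follows that $\E_Q|(\mathrm{Id}-A)y|^2\le(4b/M)\tr(\mathrm{Id}-A)^2\le4b\gamma$. Now
\[
|A\theta|^2\ge2\langle A\theta,y\rangle-|y|^2=2\langle\hat\theta,y\rangle-|y|^2+2\langle\theta-\hat\theta,y\rangle-2\langle\theta,(\mathrm{Id}-A)y\rangle .
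\]
With \eqref{eq:ties}, this gives
\begin{equation}\label{eq:test}
\E_Q|A\theta|^2\ge\frac1M\sum_{i<j}\E_Q\Psi(\zeta_i,\zeta_j)-\frac9{\sqrt b}-4\sqrt{b\gamma},
\end{equation}
where $\zeta_i=(\pi_i,c_i)$ and
\[
\Psi(\zeta_i,\zeta_j)=2s_{c_ic_j}\,\xi_i^\top s\,\xi_j-(\xi_i^\top s\,\xi_j)^2+\mathbf 1_{\{c_i=c_j\}} .
\]

\emph{Averaging over the bins.} Let $\bar\Psi(\pi,\pi')$ be the mean of $\Psi((\pi,c),(\pi',c'))$ over independent $c\sim\pi$ and $c'\sim\pi'$. The function $\Psi$ is a polynomial in $\pi,\mathbf 1_c,\pi',\mathbf 1_{c'}$. It is therefore a finite sum of products $f(\zeta)g(\zeta')$ of bounded functions, all depending only on $b$. For one such product, write $\bar f(\pi)=\sum_c\pi(c)f(\pi,c)$, and similarly $\bar g$. Then
\begin{align*}
\sum_{i<j}\big(f(\zeta_i)g(\zeta_j)-\bar f(\pi_i)\bar g(\pi_j)\big)
={}&\sum_j\big(g(\zeta_j)-\bar g(\pi_j)\big)\sum_{i<j}f(\zeta_i)\\
&+\sum_j\bar g(\pi_j)\sum_{i<j}\big(f(\zeta_i)-\bar f(\pi_i)\big).
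\end{align*}
The first term on the right has mean zero. In the second, each inner sum is a martingale with bounded increments, so the whole term has $L^1$ norm $O_b(n^{3/2})$. Thus replacing $\Psi(\zeta_i,\zeta_j)$ with $\bar\Psi(\pi_i,\pi_j)$ in \eqref{eq:test} costs $O_b(n^{-1/2})$.

Regard $s$ as a function on $[0,1]^2$ that is constant on products of bins, and work in $L^2(\nu_i\otimes\nu_j)$. Then
\[
\bar\Psi(\pi_i,\pi_j)=2\langle s,\Pi s\rangle-\|\Pi s\|^2+\|\sign-s\|^2=\|\Pi s\|^2+\|\sign-s\|^2 .
\]
The function $s$ is the conditional expectation of $\sign$ given the two bins, and this conditional expectation commutes with $\Pi$. So $\Pi s$ and $\Pi(\sign-s)$ are orthogonal, and \eqref{eq:kappa} gives $\bar\Psi(\pi_i,\pi_j)\ge\kappa(\nu_i,\nu_j)$. Since $M^{-1}\sum_{i<j}\kappa(\nu_i,\nu_j)\ge R(\nu)-1/n$, we conclude that
\[
\E_Q|A\theta|^2\ge\E_QR(\nu)-\frac9{\sqrt b}-4\sqrt{b\gamma}-\frac{C_b}{\sqrt n}.
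\]
Together with \eqref{eq:chain}, this bounds \eqref{eq:gibbs} below by $\Phi(\beta)-\beta(9/\sqrt b+4\sqrt{b\gamma}+C_b/\sqrt n)$. Choose first $b$ large, then $\gamma$ small, and finally $n_0$ large. \qed

\end{document}
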